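# A Short Proof of the Consistency of Modified Class Density Estimates

Claude

*Autonomous unpublished manuscript*

Abstract—**Greblicki's theorem states that a class density estimate stays consistent when its smoothing parameter is chosen from the total number of observations instead of the number in the class. It is proved here by one inequality, which compares the modified estimate with an unmodified estimate that has another parameter sequence. The argument treats pointwise and integrated square errors at once. Bayes risk consistency of the kernel, nearest neighbor, and orthogonal series procedures is deduced, with all proofs included.**

## I. Introduction

Classification by means of estimated densities was analyzed by Van Ryzin [14], Wolverton and Wagner [15], and Devroye and Wagner [3]. Greblicki [5] proposed tuning the estimate of each class density by the length $n$ of the learning sequence rather than by the class sample size $N_i$. The central result of his correspondence [7], given there as Theorems 4 and 7, is that this modification preserves consistency, whatever the form of the estimate. Its Theorems 5 and 8 apply the result to three classical estimates.

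The proof in [7] begins with two thresholds, one for the parameter and one for its product with $N_i$, beyond which a large error is improbable. It then changes the parameter and removes the conditioning on the thresholds. The change requires the same thresholds to serve all parameter values, whereas the hypothesis concerns one sequence at a time. This uniformity is used in [7] without a separate proof. Uniformity in the parameter is known for particular estimates, see Einmahl and Mason [4], but we know of no other proof of the general theorem.

In this note the thresholds and the uniformity step are dispensed with. We apply the hypothesis once, to an explicit sequence, and otherwise use only the weak law of large numbers. This gives Theorem 1, which contains Theorems 4 and 7 of [7]. The lemma and the examples play no part in its proof. They serve for Theorems 2 and 3, which recover Theorems 5 and 8 of [7]. The last of these needs a boundedness condition that [7] leaves unstated, and we show that it is false if the condition is simply omitted.

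## II. Preliminaries

Let $(\theta,X)$ be a random pair in $\{1,\dots,M\}\times R^d$. Class $i$ has prior probability $p_i$ and density $f_i$. We take $p_i>0$, as is implicit in [7]. The learning sequence consists of $n$ independent copies of $(\theta,X)$ and is independent of that pair. Its observations from class $i$, in order of arrival, are $X_1^i,\dots,X_{N_i}^i$. Conditioning on the labels shows the following:

$$\text{given } N_i=m,\ \ X_1^i,\dots,X_m^i \text{ are independent with density } f_i, \text{ whatever } n\ge m. \tag{1}$$

An estimate $\hat f_i(x;a)$ is any measurable function of $x$ and of the sample from class $i$, indexed by a parameter $a$ from a set $A\subset(0,\infty)$. We set it to zero when the sample is empty or its formula is undefined. A sequence $\{a(n)\}$ in $A$ is called *admissible* if

$$a(n)\to0,\qquad na(n)\to\infty. \tag{2}$$

The *original* estimate is $\hat f_i(x;a(N_i))$, with $a(0)$ arbitrary. The *modified* estimate is $\hat f_i(x;a(n))$.

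A decision function $\psi$ has risk

$$R(\psi)=1-\int p_{\psi(x)}f_{\psi(x)}(x)\,dx,$$

whose least value is $R^*=1-\int\max_i p_if_i$. Given estimates $\hat f_i$, let $\psi_n(x)$ be a class maximizing $\hat p_i\hat f_i(x)$, where $\hat p_i=N_i/n$ and ties are broken in any measurable way. The procedure is *Bayes risk consistent* if $ER(\psi_n)\to R^*$.

Case a) of the next lemma is due to Greblicki [6], and case b) to Wolverton and Wagner [15]. The proof uses the familiar plug-in bound, for which see also [2].

*Lemma 1:* Each of the following conditions implies Bayes risk consistency:

a) for every $i$, $\hat f_i(x)\xrightarrow{p}f_i(x)$ at almost every $x$;

b) for every $i$, $f_i$ is square integrable and $\|\hat f_i-f_i\|_2\xrightarrow{p}0$.

*Proof:* Let $\bar f=\sum_i p_if_i$ be the density of $X$, and put $\Delta_n=\max_i|\hat p_i\hat f_i-p_if_i|$. The difference $\max_ip_if_i-p_{\psi_n}f_{\psi_n}$ exceeds neither $\bar f$ nor $2\Delta_n$. Thus

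$$0\le ER(\psi_n)-R^*\le E\min\{1,\,2\Delta_n(X)/\bar f(X)\}.$$

Since $\bar f(X)>0$ almost surely and $\hat p_i\xrightarrow{p}p_i$, it suffices to show that $\hat f_i(X)-f_i(X)\xrightarrow{p}0$. Equivalently, we need

$$E\int\min\{1,|\hat f_i(x)-f_i(x)|\}\,\bar f(x)\,dx\to0.$$

Under a), this follows from Fubini's theorem and dominated convergence. Under b), it follows because the integral is at most $\min\{1,\|\hat f_i-f_i\|_2\|\bar f\|_2\}$. ■

## III. Estimates Consistent at a Point

Fix a class $i$. So that one theorem can serve this section and the next, let $D_n(a)$ denote either

$$|\hat f_i(x;a)-f_i(x)|\ \text{ at a fixed } x,\qquad\text{or}\qquad\int(\hat f_i(x;a)-f_i(x))^2dx.$$

*Theorem 1:* If $D_n(a(N_i))\xrightarrow{p}0$ for every admissible sequence, then $D_n(a(n))\xrightarrow{p}0$ for every admissible sequence.

*Proof:* Fix an admissible $\{a(n)\}$ and $\varepsilon>0$, and let $c=2/p_i$. By (1),

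$$e(m,a)=P\{D_n(a)>\varepsilon\mid N_i=m\}$$

does not depend on $n$. For each $m\ge1$, let $n_m$ maximize $e(m,a(n))$ over the finitely many integers $n$ with $m\le n\le cm$, and put $b(m)=a(n_m)$. This sequence is admissible, because $n_m\to\infty$ and $mb(m)\ge n_ma(n_m)/c$.

We always have $N_i\le n$. Hence $e(N_i,a(n))\le e(N_i,b(N_i))$ unless $n>cN_i$. Taking expectations,

$$P\{D_n(a(n))>\varepsilon\}\le P\{D_n(b(N_i))>\varepsilon\}+P\{N_i/n<p_i/2\}. \tag{3}$$

The first term on the right tends to zero by hypothesis, and the second by the law of large numbers. ■

The hypothesis of Theorem 1 is no stronger than that of [7]. There, consistency means that the probability of a large error, conditional on $N_i>N$, is small for a suitable $N$. The unconditional probability exceeds this by at most $P\{N_i\le N\}$, which tends to zero.

The hypothesis also follows from ordinary consistency for nonrandom sample sizes. Indeed, $N_i\to\infty$ in probability, so $e(m,a(m))\to0$ implies $Ee(N_i,a(N_i))\to0$. In the examples we may therefore work with $m$ independent observations $Y_1,\dots,Y_m$ from a density $f$.

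*Example 1:* Let $K$ be a bounded Borel probability density with $\|z\|^dK(z)\to0$ as $\|z\|\to\infty$. The Rosenblatt-Parzen (RP) estimate [11], [10] is

$$\frac1{mh^d}\sum_{j=1}^mK\left(\frac{x-Y_j}{h}\right).$$

With $a=h^d$, admissibility means

$$h(n)\to0,\qquad nh^d(n)\to\infty. \tag{4}$$

We recall the argument of [10], [1] for consistency at a continuity point $x$ of $f$. The estimate has mean $\mu_h=\int h^{-d}K(y/h)f(x-y)\,dy$. Splitting the integral at $\|y\|=\delta$ gives

$$|\mu_h-f(x)|\le\sup_{\|y\|\le\delta}|f(x-y)-f(x)|+\delta^{-d}\sup_{\|z\|>\delta/h}\|z\|^dK(z)+f(x)\int_{\|z\|>\delta/h}K(z)\,dz.$$

Letting $h\to0$ and then $\delta\to0$, we get $\mu_h\to f(x)$. The variance is at most $\mu_h\sup K/(mh^d)$, which tends to zero for $h=h(m)$.

*Example 2:* Let $V$ be the volume of the unit ball of a fixed norm, and let $\rho_k$ be the distance from $x$ to the $k$th nearest $Y_j$. The Loftsgaarden-Quesenberry (LQ) estimate [8] is $k/(Vm\rho_k^d)$. With $a=1/k$, admissibility means

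$$k(n)\to\infty,\qquad k(n)/n\to0. \tag{5}$$

We reduce it to Example 1, using an idea of Moore and Yackel [9]. Fix $t>0$, and put $k=k(m)$ and $h^d=k/(Vmt)$. This bandwidth satisfies (4). Outside a null event, the LQ estimate is at least $t$ exactly when the closed ball of radius $h$ about $x$ contains at least $k$ observations. That happens exactly when the RP estimate, with $K$ uniform on the unit ball, is at least $t$.

At a continuity point, the probability of this event therefore tends to one for $t<f(x)$ and to zero for $t>f(x)$. So the LQ estimate is consistent there.

By Theorem 1, the modified RP and LQ estimates converge in probability at every continuity point of $f_i$. Lemma 1a) now gives Theorem 5 of [7].

*Theorem 2:* Let every class density be continuous almost everywhere. Then the modified RP procedure is Bayes risk consistent under (4), and the modified LQ procedure is Bayes risk consistent under (5).

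## IV. Estimates Consistent in Integrated Square Error

Suppose an estimate is indexed by a positive integer $q$. With $a=1/q$, admissibility means

$$q(n)\to\infty,\qquad q(n)/n\to0. \tag{6}$$

Theorem 1, with the second choice of $D_n$, is then Theorem 7 of [7], with no added assumption.

For its application, let $\{g_k;\,k\ge0\}$ be a complete orthonormal system on $R^d$ such that, for some finite $C$,

$$\int g_k^2f_i\le C\quad\text{for all } k \text{ and } i. \tag{7}$$

Condition (7) is not written in [7], which relies at this point on Schwartz [12]. Schwartz uses the Hermite functions, which are uniformly bounded, so (7) holds in his setting. It also holds for an arbitrary system if the class densities are bounded.

*Example 3:* The orthogonal series (OS) estimate is $\sum_{k=0}^q\hat\alpha_kg_k$, where $\hat\alpha_k=m^{-1}\sum_jg_k(Y_j)$. Let $f=f_i$ be square integrable. Then $\hat\alpha_k$ has mean $\alpha_k=\int g_kf$ and variance at most $C/m$. As in [12], Parseval's identity gives

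$$E\Big\|\sum_{k=0}^q\hat\alpha_kg_k-f\Big\|_2^2\le\frac{C(q+1)}m+\sum_{k>q}\alpha_k^2.$$

The right side tends to zero when $q=q(m)$ satisfies (6).

Theorem 1 and Lemma 1b) now give Theorem 8 of [7], with its tacit condition made explicit.

*Theorem 3:* Let every class density be square integrable. Under (6) and (7), the modified OS procedure is Bayes risk consistent.

## V. The Resulting Procedures

After cancelling $N_i$ in $\hat p_i\hat f_i$, the three modified procedures take simple forms. The RP procedure picks a class with the largest $\sum_jK((x-X_j^i)/h(n))$. The LQ procedure picks a class whose $k(n)$th nearest observation is closest to $x$. The OS procedure picks a class with the largest score

$$s_i(x)=\frac1n\sum_{k=0}^{q(n)}\sum_{j=1}^{N_i}g_k(x)g_k(X_j^i).$$

The next example shows that (7) cannot be deleted from Theorem 3.

*Example 4:* Take $d=1$, $M=2$, and $p_1=p_2=1/2$. Let $f_1$ be uniform on $I=[0,1)$. Let $f_2$ equal $\gamma k^{3/2}$ on $B_k=[k,k+k^{-9/2})$, $k\ge1$, and zero elsewhere, where $1/\gamma=\sum_kk^{-3}$. Both densities are square integrable, and $R^*=0$.

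Let $u_k=k^{9/4}\mathbf 1_{B_k}$, and let $r_k$ be the Rademacher functions on $I$, extended by zero. For $k\ge1$ put

$$g_{2k}=(u_k+r_k)/\sqrt2,\qquad g_{4k+1}=(u_k-r_k)/\sqrt2.$$

Fill the remaining indices with orthonormal bases of the orthogonal complements of $\{r_k\}$ in $L^2(I)$ and of $\{u_k\}$ in $L^2(R\setminus I)$, again extended by zero. The resulting system is orthonormal and complete.

Let $l=\lceil\sqrt n\rceil$ and $q(n)=4l$, so that (6) holds. For $x\in I$, the added basis functions contribute nothing to $s_2(x)$. The contributions of $g_{2k}$ and $g_{4k+1}$ cancel when both are present. Hence, if $Z_k$ counts the observations in $B_k$,

$$s_2(x)=\sum_{k=l}^{2l}\frac{Z_kk^{9/4}}{2n}\,r_k(x),\qquad x\in I.$$

Each observation falls in $B_l\cup\dots\cup B_{2l}$ with probability at least $(\gamma/2)\,l\,(2l)^{-3}\ge\gamma/(64n)$. So, with probability at least $\beta=1-e^{-\gamma/64}$, some $Z_k$ in the sum is positive. The coefficient of that $r_k$ is then at least $n^{1/8}/2$, which is at least one for $n\ge256$. The Rademacher functions are independent symmetric signs on $I$. Thus, on a set of measure at least $1/4$, this $r_k$ equals one and the other terms have a nonnegative sum. On that set $s_2\ge1$.

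On the other hand, $\int g_k^2f_1\le1$ for all $k$. Example 3 and Theorem 1 give $\int_I(s_1-1/2)^2\xrightarrow{p}0$, so the measure of $\{x\in I:s_1(x)\ge1\}$ tends to zero in probability. Points of $I$ with $s_2>s_1$ are misclassified, and therefore

$$\liminf_{n\to\infty}ER(\psi_n)\ge\beta/8>R^*.$$

## VI. Final Remarks

The results recovered in Theorems 1–3 are Greblicki's, and Lemma 1 and Examples 1–3 are classical. Selecting a worst case at each index is also a standard device of analysis. The contribution here is its use in (3): apart from the chance that the class is badly underrepresented, a modified estimate errs no more often than a suitable original one.

For individual procedures stronger results are known, such as the consistency of nearest neighbor and certain kernel rules for all distributions; see Stone [13] and [2]. They depend on the form of the procedure and do not yield Theorem 1. Inequality (3) uses neither the form of the estimate nor that of the error. It holds for any error that is a measurable function of the class sample for each value of the parameter.
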